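# HOW MUCH CAN CLOSING ARCS RAISE THE MINIMUM MAXIMAL FLOW?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When flow cannot be withdrawn, a network may get stuck at a maximal flow far below the maximum flow value $\nu$. Closing arcs can raise the minimum value of a maximal flow, and it restores the full value $\nu$ when all capacities are equal. We study the worst case of this remedy. Call an arc narrow if its capacity is at most $\nu$. In an acyclic network with at most $k$ narrow arcs on each source–sink path, every maximal flow has value at least $\nu/k$ with no arc closed. We prove that no better guarantee is possible: for all $k$ and $\varepsilon>0$ there is such a network, planar and with only two capacity values, in which *every* subnetwork has a maximal flow of value at most $(1+\varepsilon)\nu/k$. In terms of the number $n$ of arcs, closing does help. A polynomial algorithm guarantees $\nu/(2\sqrt n)$, although no method can guarantee more than $\nu/n^{0.29}$. Finally, if cycles are allowed and $\mathrm P\ne\mathrm{NP}$, no polynomial algorithm guarantees $\nu/n^{0.15}$, even on networks where closing arcs can restore the full value.

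*Key words and phrases.* minimum maximal flow, uncontrollable flow, blocking flow, network design, Braess's paradox.

## 1. Introduction

Let $N=(V,E,s,t,c)$ be a directed network with $n$ arcs, source $s$, sink $t$ and capacity vector $c$. Parallel arcs are allowed, and all paths are directed and elementary. A *feasible flow* is a vector $x$ with $0\le x\le c$ that is conserved at every node other than $s$ and $t$. Its *value* $dx$ is the net flow out of $s$. It is *maximal* if no other feasible flow $x'$ satisfies $x'\ge x$. We write

$$\nu(N)=\max\{\,dx\mid x\text{ is feasible}\,\},\qquad \mu(N)=\min\{\,dx\mid x\text{ is maximal}\,\}, \tag{1.1}$$

and assume that the given network has $\nu(N)>0$.

If users add flow as they please and nobody can reroute it, then $\mu(N)$ is the throughput on which the owner of the network can rely. This model goes back to Iri's theory of uncontrollable flows [6]. Methods for computing $\mu(N)$ were given by Shi and Yamamoto [10], Shigeno, Takahashi and Yamamoto [11], and Gotoh, Thoai and Yamamoto [4], with the aim of measuring how badly a given network can be used. The present article asks how far the owner can prevent such use.

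If the owner can meter every arc, there is no difficulty. After the capacities have been lowered to a maximum flow, that flow is the only maximal one. Metering, however, is the kind of control that the model excludes. What remains is to close some arcs in advance. Writing $N|H$ for the network with arc set $H\subseteq E$, we obtain the design problem

$$D\qquad\left|\begin{array}{ll}\max & \mu(N|H)\\ \text{s.t.} & H\subseteq E,\end{array}\right.$$

whose optimal value is denoted by $\mu^*(N)$.

Closing arcs can be very effective. Take unit arcs $(s,u_i),(u_i,v_i),(v_i,t)$ for $i=1,\dots,q$, and $(v_i,u_{i+1})$ for $i<q$. Then $\nu=q=(n+1)/4$, but one unit along $s,u_1,v_1,\dots,u_q,v_q,t$ is a maximal flow. Closing the arcs $(v_i,u_{i+1})$ raises $\mu$ to $q$. In fact $\mu^*=\nu$ whenever all capacities are equal, because some maximum flow then fills every arc that it uses.

The closest earlier work is that of Cenciarelli, Gorla and Salvo [1]. They observed that inefficient networks can be made efficient by removing arcs, and compared this with Braess's paradox. They also showed that, among acyclic graphs whose nodes all lie on $s$–$t$ paths, the series-parallel ones are exactly those in which maximal flows are maximum for all capacities. These results do not say how much throughput survives the removal. The corresponding design problem for selfish routing was analysed by Roughgarden [9]. We know of no earlier study of the ratio $\nu/\mu^*$.

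Our main result is that, in the worst case, closing arcs gains nothing. Call an arc *narrow* if its capacity is at most $\nu(N)$, and let $k(N)$ be the largest number of narrow arcs on an $s$–$t$ path. An acyclic network satisfies $\mu\ge\nu/k(N)$ as it stands. We show that the supremum of $\nu/\mu^*$ over networks with $k(N)\le k$ is exactly $k$, already for planar acyclic networks with two capacity values. If the *depth*, the largest number of arcs on an $s$–$t$ path, is at most $L$, the supremum is $L^{1-o(1)}$. The proof combines two networks so that their losses add up. It uses a finite analogue of the singular but almost smooth functions and sets of Piranian [8] and Kahane [7].

Section 2 restates the problem in terms of blocking flows and introduces a substitution operation. The main theorem is proved in Section 3. Section 4 shows that, as a function of $n$, the worst ratio $\nu/\mu^*$ has exponent between $0.29$ and $1/2$, and gives a procedure attaining the upper bound. Section 5 proves that, in networks with cycles, a good set of arcs is hard to find even when a perfect one exists. Section 6 states what remains open.

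## 2. Blocking Flows and Substitution

An arc $h$ is *saturated* by $x$ if $x_h=c_h$. A feasible flow is *blocking* if every $s$–$t$ path contains a saturated arc. For a vector $a$ and an index set $J$ we write $a(J)=\sum_{i\in J}a_i$. An arc of capacity zero is identified with a deleted arc. The first two lemmas are elementary and essentially folklore.

**Lemma 2.1.** *(i) $\mu(N)$ is the minimum value of a blocking flow.*

*(ii) If $x$ is feasible and $K\subseteq E$ meets every $s$–$t$ path, then*

$$\mu(N)\le dx+c(K)-x(K). \tag{2.1}$$

*Proof.* Every maximal flow is blocking. Conversely, let $x$ be blocking and take a maximal flow $x'\ge x$. The difference $x'-x$ decomposes into cycles, $s$–$t$ paths and $t$–$s$ paths. No $s$–$t$ path occurs, since $x$ is blocking. Hence $dx'\le dx$, which proves (i).

For (ii), repeatedly choose an $s$–$t$ path without saturated arcs and add flow along it until one of its arcs is saturated. After at most $n$ steps the flow is blocking. A step that raises the value by $\delta$ lowers $c(K)-x(K)$ by at least $\delta$. □

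**Lemma 2.2.** *Let $N$ have depth at most $L$, and put $\kappa=\min\{k(N),\lceil L/2\rceil\}$. Then $\mu^*(N)\ge\nu(N)/\kappa$. If $N$ is acyclic, then $\mu(N)\ge\nu(N)/\kappa$.*

*Proof.* Let $N$ be acyclic and let $x$ be blocking. Let $K$ consist of the arcs leaving the set of nodes reachable from $s$ by unsaturated arcs. Then $\nu(N)\le c(K)=x(K)$. Since $x$ is a sum of flows on $s$–$t$ paths, $x_h\le dx\le\nu(N)$ for all $h$, so the arcs of $K$ are narrow. Also, no two consecutive arcs of a path belong to $K$. Therefore $x(K)\le\kappa\,dx$.

For general $N$, apply this to the support of a maximum flow without cycles. □

It is convenient to allow infinite capacities in our constructions. An *extended network* has capacities in $[0,\infty]$ and satisfies three conditions:

- no arc enters $s$ or leaves $t$;
- every $s$–$t$ path contains a *finite* arc, that is, an arc of finite capacity;
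- no finite arc lies on a cycle.

For an extended network we define $\mu$ as the minimum value of a blocking flow. The proof of Lemma 2.1(ii) shows that blocking flows exist and that (2.1) remains valid. The minimum is attained, because the blocking flows form a finite union of polyhedra on which $dx\ge0$.

A *restriction* of an extended network $N$ is obtained by deleting arcs and lowering finite capacities. An infinite arc may be deleted, but not made finite. Put

$$\hat\mu(N)=\sup\{\,\mu(N')\mid N'\text{ is a restriction of }N\,\}. \tag{2.2}$$

This quantity is nondecreasing in the finite capacities. We say that $N$ has *loss at least $r$* if $\nu(N)>0$ and $\hat\mu(N)\le\nu(N)/r$. This property is invariant under scaling of the capacities.

**Lemma 2.3.** *Let $N$ be an extended network, and let $N_W$ be obtained by replacing $\infty$ with a number $W>\nu(N)$. Then $\nu(N_W)=\nu(N)$, and $\mu(N_W|H)\le\mu(N|H)$ for all $H$. In particular, $\mu^*(N_W)\le\hat\mu(N)$.*

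*Proof.* Cancelling the cycles of a feasible flow of $N$ changes neither its value nor the flow on any finite arc. Afterwards every arc carries at most $\nu(N)$, so the flow is feasible in $N_W$. Apply this to a maximum flow of $N$ and to a minimum blocking flow of $N|H$. □

Let $F$ be an extended network, and let an extended network $N_h$ be given for each finite arc $h$. The *substitution* $F[N_h]$ replaces each such arc by $N_h$, identifying its tail and head with the source and sink of $N_h$. The result is again an extended network. We write $F\langle a_h\rangle$ for $F$ with its finite capacities changed to the numbers $a_h$.

**Lemma 2.4.** *For $G=F[N_h]$ we have*

$$\nu(G)=\nu\big(F\langle\nu(N_h)\rangle\big), \tag{2.3}$$

$$\mu(G)\le\mu\big(F\langle\mu(N_h)\rangle\big), \tag{2.4}$$

$$\hat\mu(G)\le\hat\mu\big(F\langle\hat\mu(N_h)\rangle\big). \tag{2.5}$$

*Proof.* The values of the feasible flows of $N_h$ form the interval $[0,\nu(N_h)]$. This gives (2.3).

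Let $f_h$ be a minimum blocking flow of $N_h$, and let $y$ be one of $F\langle\mu(N_h)\rangle$. Keep $y$ on the infinite arcs of $F$. In $N_h$ use the flow $(y_h/\mu(N_h))f_h$, or $f_h$ itself if $\mu(N_h)=0$. This is a feasible flow of $G$ with the same value as $y$. An $s$–$t$ path of $G$ projects to one of $F$, which contains an arc $h$ with $y_h=\mu(N_h)$. The path crosses $N_h$ from source to sink, and the flow there is $f_h$. Hence the path contains a saturated arc, which proves (2.4).

A restriction of $G$ consists of restrictions $N_h'$ of the $N_h$ and of deletions of infinite arcs of $F$. Since $\mu(N'_h)\le\hat\mu(N_h)$, applying (2.4) to it gives (2.5). □

Define the *powers* of $F$ as follows. The network $F^0$ is a single unit arc. To obtain $F^j$, substitute for each finite arc $h$ of $F$ a copy of $F^{j-1}$ with capacities multiplied by $c_h$. By Lemma 2.4,

$$\nu(F^j)=\nu(F)^j,\qquad \hat\mu(F^j)\le\hat\mu(F)^j. \tag{2.6}$$

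## 3. The Worst Case of Closing Arcs

The following theorem shows that the bound $\nu/k(N)$ of Lemma 2.2 cannot be improved by any choice of arcs.

**Theorem 3.1.** *For every integer $k\ge1$ and every $\varepsilon>0$ there is an acyclic network $N$ with $k(N)\le k$ such that*

$$\mu(N|H)\le(1+\varepsilon)\,\frac{\nu(N)}{k}\qquad\text{for every }H\subseteq E. \tag{3.1}$$

*The network is planar and has treewidth at most three, and each capacity is $1$ or $\nu(N)+1$.*

The proof rests on three lemmas about one family of networks. For nonnegative vectors $a,b$ indexed by $I_0=\{0,\dots,M-1\}$, the *fan* $F(a,b)$ has nodes $s,t,v_0,\dots,v_{M-1}$ and the arcs

$$(s,v_i)\text{ of capacity }a_i,\qquad (v_i,t)\text{ of capacity }b_i,\qquad (v_i,v_{i+1})\text{ of capacity }\infty .$$

An *interval* is a nonempty set of consecutive elements of $I_0$. A *split* $(J,J')$ of an interval $I$ divides it into an initial segment $J$ and a final segment $J'$, either of which may be empty. Put

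$$w(I)=\min\big\{\max\{a(J),b(J')\}\ \big|\ (J,J')\text{ is a split of }I\,\big\}. \tag{3.2}$$

**Lemma 3.2.** *(i) $\nu(F(a,b))$ is the minimum of $a(J)+b(J')$ over the splits of $I_0$.*

*(ii) $\hat\mu(F(a,b))$ is at most the maximum of $\sum_{I\in\mathcal P}w(I)$ over the partitions $\mathcal P$ of $I_0$ into intervals.*

*Proof.* The source side of a cut of finite capacity consists of $s$ and the nodes of a final segment $J'$. Its capacity is $a(J)+b(J')$, which gives (i).

Consider a restriction with capacities $a'\le a$ and $b'\le b$. The deleted infinite arcs divide $I_0$ into intervals. In each interval $I$ choose a split $(J,J')$ attaining $w(I)$. Put into $K$ the arcs $(s,v_i)$ with $i\in J$ and the arcs $(v_i,t)$ with $i\in J'$. An $s$–$t$ path enters an interval at some $v_i$ and leaves it at some $v_{i'}$ with $i'\ge i$. Then $i\in J$ or $i'\in J'$, so the path meets $K$.

Every node of $J$ reaches every node of $J'$ by infinite arcs. We can therefore send $\min\{a'(J),b'(J')\}$ units that enter in $J$ and leave in $J'$. The contribution of $I$ to the right-hand side of (2.1) is then

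$$a'(J)+b'(J')-\min\{a'(J),b'(J')\}=\max\{a'(J),b'(J')\}\le w(I).$$

This proves (ii). □

To make this bound small we need two properties that seem to conflict. Most nodes should be almost pure entrances or almost pure exits, since otherwise one closes all infinite arcs. Yet no interval should have its entrances noticeably before its exits. The next lemma provides both.

**Lemma 3.3.** *For every rational $\lambda\in(0,1)$ and every $\delta>0$ there are an integer $M$ and rational numbers $\theta_i\in[0,1]$, $i\in I_0$, such that*

*(i) $\theta(I_0)=\lambda M$;*

*(ii) $\sum_{i\in I_0}\min\{\theta_i,1-\theta_i\}\le\delta M$;*

*(iii) for every interval $I$ and every initial or final segment $J$ of $I$,*

$$\Big|\,\theta(J)-\frac{|J|}{|I|}\,\theta(I)\Big|\le\delta|I|. \tag{3.3}$$

*Proof.* Choose positive integers $p,R,q$, in this order, with

$$2^{3-p}\le\delta/2,\qquad R\ge4(p+1)/\delta,\qquad q\ge(R/\delta)^2,$$

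and let $M=2^q$. We use the reflected binary Gray code. Let $\beta_j(i)$ be the $j$th binary digit of $i$, and for $0\le j<q$ let $g_j(i)\in\{0,1\}$ be $\beta_j(i)+\beta_{j+1}(i)$ modulo $2$. Three facts follow from the definition:

(a) As $i$ runs through $I_0$, the word $(g_0(i),\dots,g_{q-1}(i))$ runs once through $\{0,1\}^q$.

(b) The function $g_j$ has period $2^{j+2}$.

(c) In passing from $i-1$ to $i$ within $I_0$, exactly one $g_j$ changes, namely the one for which $2^j$ is the largest power of two dividing $i$.

Put $u(i)=\sum_j g_j(i)$ and $\psi(z)=\min\{1,\max\{0,z\}\}$, and define

$$\theta_i=\psi\Big(\frac{u(i)-\tau}{R}\Big). \tag{3.4}$$

As a function of $\tau$, the sum $\theta(I_0)$ is continuous and piecewise linear with rational data, and it runs from $M$ to $0$. Hence some rational $\tau$ gives (i).

We have $0<\theta_i<1$ only when $\tau<u(i)<\tau+R$, which allows at most $R$ values of $u(i)$. By (a), each value is taken at most $\binom q{\lfloor q/2\rfloor}\le M/\sqrt q$ times. This gives (ii).

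For (iii), choose $\ell\ge0$ with $2^{\ell-1}<|I|\le2^\ell$. Call an index $j$ *low* if $j<\ell-p$ and *high* if $j\ge\ell$. At most $p$ indices are neither. The interval $I$ contains at most one multiple of $2^\ell$, so by (c) at most one high $g_j$ changes on $I$. Define $\theta'_i$ as in (3.4), but with every $g_j$ that is not low frozen at its value at the first element of $I$. Then

$$|\theta_i-\theta'_i|\le(p+1)/R\le\delta/4\qquad\text{for }i\in I. \tag{3.5}$$

If there is no low index, $\theta'$ is constant and the left-hand side of (3.3) vanishes for $\theta'$. Otherwise, by (b), $\theta'$ has period $T=2^{\ell-p+1}<2^{2-p}|I|$. Let $\sigma$ be its mean over a period. Both $|\theta'(J)-\sigma|J||$ and $|\theta'(I)-\sigma|I||$ are at most $T$. So for $\theta'$ the left-hand side of (3.3) is at most $2T\le\delta|I|/2$. By (3.5), passing to $\theta$ adds at most $\delta|I|/2$. □

**Lemma 3.4.** *Let the extended networks $N_1,N_2$ have losses at least $r_1,r_2$, where $r_1,r_2$ are positive rationals, and let $0<r<r_1+r_2$. Then a network of loss at least $r$ can be obtained from a fan by substituting rationally scaled copies of $N_1$ for the arcs leaving $s$ and of $N_2$ for the arcs entering $t$.*

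*Proof.* Put $\lambda=r_2/(r_1+r_2)$ and $\gamma=\lambda(1-\lambda)$, so that

$$r_1\lambda=r_2(1-\lambda)=(r_1+r_2)\gamma. \tag{3.6}$$

For $0<\delta<\gamma$ take $\theta$ from Lemma 3.3, and let $a_i=\theta_i$ and $b_i=1-\theta_i$.

We first bound $\hat\mu(F(a,b))$. Let $I$ be an interval and let $\bar\theta_I=\theta(I)/|I|$. Write $I$, from left to right, as $J\cup\{i\}\cup J'$ with

$$|J|=\min\big\{\lfloor(1-\bar\theta_I)|I|\rfloor,\ |I|-1\big\}.$$

Then $|J|\le(1-\bar\theta_I)|I|$ and $|J'|\le\bar\theta_I|I|$. By (3.3),

$$a(J)\le\bar\theta_I|J|+\delta|I|,\qquad b(J')\le(1-\bar\theta_I)|J'|+\delta|I|.$$

Adjoin $i$ to $J$ if $a_i\le b_i$, and to $J'$ otherwise. The resulting split shows that

$$w(I)\le\bar\theta_I(1-\bar\theta_I)|I|+\delta|I|+\min\{\theta_i,1-\theta_i\}. \tag{3.7}$$

Sum (3.7) over a partition of $I_0$. The mean of the $\bar\theta_I$ with weights $|I|/M$ is $\lambda$, and $z(1-z)$ is concave, so the first terms add up to at most $\gamma M$. The last terms add up to at most $\delta M$ by Lemma 3.3(ii). Lemma 3.2(ii) now gives

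$$\hat\mu(F(a,b))\le(\gamma+2\delta)M. \tag{3.8}$$

Substitute for $(s,v_i)$ a copy of $N_1$ scaled to maximum flow value $r_1a_i$, and for $(v_i,t)$ a copy of $N_2$ scaled to $r_2b_i$. Arcs of capacity zero are omitted. Call the result $G$. The copies have $\hat\mu$ at most $a_i$ and $b_i$, respectively. Hence (2.5) and (3.8) give $\hat\mu(G)\le(\gamma+2\delta)M$.

For any split $(J,J')$ of $I_0$, (3.3) and (3.6) give

$$r_1a(J)+r_2b(J')\ge r_1(\lambda|J|-\delta M)+r_2\big((1-\lambda)|J'|-\delta M\big)=(r_1+r_2)(\gamma-\delta)M.$$

By (2.3) and Lemma 3.2(i), the right-hand side is a lower bound on $\nu(G)$. Thus $G$ has loss at least $(r_1+r_2)(\gamma-\delta)/(\gamma+2\delta)$, which exceeds $r$ for small $\delta$. □

*Proof of Theorem 3.1.* Call an extended network *flat* if it is acyclic, its finite capacities are rational, and its underlying graph together with an edge $st$ is planar and has treewidth at most three. A fan with rational capacities is flat; the sets $\{s,t,v_i,v_{i+1}\}$ form a tree decomposition. Substitution preserves flatness, since gluing two graphs along an edge preserves planarity and the bound on treewidth.

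We claim that for every $k\ge1$ and $0<r<k$ there is a flat network of loss at least $r$ with at most $k$ finite arcs on each $s$–$t$ path. For $k=1$ take a single arc, which has loss $1$. For $k>1$ choose a rational $r_1$ with $\max\{0,r-1\}<r_1<k-1$. Let $N_1$ be the network given by induction for $k-1$ and $r_1$, and let $N_2$ be a single arc. Apply Lemma 3.4 with $r_2=1$. Every $s$–$t$ path of the result crosses one copy of $N_1$, some infinite arcs and one copy of $N_2$. This proves the claim.

Take $r=k/(1+\varepsilon)$ and scale the finite capacities to integers. Replace each finite arc $h$ by $c_h$ parallel unit arcs. Such a bundle has $\nu=\hat\mu=c_h$, so by Lemma 2.4 the loss is still at least $r$. Finally, replace $\infty$ by $\nu+1$. The narrow arcs are exactly the unit arcs, and Lemma 2.3 gives (3.1). □

*Remark 3.5.* The proof bounds $\hat\mu$. So (3.1) persists if the owner may also meter every narrow arc. Moreover, every series-parallel subnetwork of $N$ has maximum flow value at most $(1+\varepsilon)\nu(N)/k$, because $\mu=\nu$ in a series-parallel network.

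The bound of Lemma 2.2 in terms of depth is also sharp in its exponent.

**Corollary 3.6.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $L$ there is a planar acyclic network $N$ of depth at most $L$ with $\mu^*(N)\le\nu(N)/L^{1-\varepsilon}$. For fixed $\varepsilon$, its number of arcs is polynomial in $L$.*

*Proof.* Lemma 3.4, applied to two single arcs, gives a fan $F$ of loss at least $2^{1-\varepsilon/2}$. Let it have $M$ inner nodes. The depths $L_j$ of its powers satisfy $L_0=1$ and $L_j\le2L_{j-1}+M-1$, so $L_j\le2^jM$. The power $F^j$ has at most $(3M)^j$ arcs. Take $j=\lfloor\log_2(L/M)\rfloor$. By (2.6) the loss of $F^j$ is at least $(L/2M)^{1-\varepsilon/2}$, which is at least $L^{1-\varepsilon}$ for large $L$. Now apply Lemma 2.3. □

## 4. Guarantees in Terms of the Number of Arcs

The example in Section 1 has $\nu/\mu=(n+1)/4$. We now show that closing arcs always brings this ratio down to $2\sqrt n$. The idea is to give up half of the flow in order to keep only routes with few small arcs. A similar trade-off between path length and flow value underlies the analysis of unit networks by Even and Tarjan [2].

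**Arc Closing (AC) Procedure**

⟨1⟩ Compute $\nu=\nu(N)$ and put $\omega=\nu/(2\sqrt n)$. Set $\ell_h=1$ if $c_h\le\omega$, and $\ell_h=0$ otherwise.

⟨2⟩ Find a feasible flow $x$ of value $\nu/2$ that minimizes $\ell x$, and cancel its cycles.

⟨3⟩ Return $H=\{\,h\mid x_h>0\,\}$.

**Theorem 4.1.** *For every network with rational capacities, Procedure AC runs in polynomial time and returns a set $H$ with*

$$\mu(N|H)\ge\frac{\nu(N)}{2\sqrt n}.$$

*Proof.* The test in Step ⟨1⟩ is $4nc_h^2\le\nu^2$, and Step ⟨2⟩ is a minimum cost flow problem. So the running time is polynomial. Since $\ell\ge0$, cancelling cycles preserves optimality, and $N|H$ is acyclic.

For $0\le z\le\nu$ let $C(z)$ be the minimum of $\ell y$ over the feasible flows $y$ of value $z$. The function $C$ is convex and satisfies $0\le C\le n\omega$. Let $P$ be an $s$–$t$ path in $H$. Removing a small amount $\eta>0$ from $x$ along $P$ leaves a feasible flow. Therefore

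$$\ell(P)\le\frac{C(\nu/2)-C(\nu/2-\eta)}{\eta}\le\frac{C(\nu)-C(\nu/2)}{\nu/2}\le\frac{2n\omega}{\nu}=\sqrt n. \tag{4.1}$$

Let $y$ be a blocking flow of $N|H$, and let $K$ be its set of saturated arcs. The flow $y$ is a sum of flows on $s$–$t$ paths. If some $h\in K$ has $c_h>\omega$, then $dy\ge y_h>\omega$. Otherwise $\ell_h=1$ throughout $K$. Since $K$ meets every $s$–$t$ path in $H$, (4.1) gives

$$\nu/2=dx\le c(K)=y(K)\le\ell y\le\sqrt n\,dy.$$

In both cases $dy\ge\omega$. □

A polynomial loss in $n$ is unavoidable.

**Theorem 4.2.** *For infinitely many $n$ there is a planar acyclic network $N$ with $n$ arcs and $\mu^*(N)\le\nu(N)/n^{0.29}$.*

*Proof.* Let $F$ be the fan with $a=(2,1)$ and $b=(1,2)$, which is a Wheatstone bridge. Lemma 3.2(i) gives $\nu(F)=3$. Each singleton has $w=1$ and the whole interval has $w=2$, so $\hat\mu(F)\le2$. By (2.6), $F^j$ has loss at least $(3/2)^j$. It has $(4^{j+1}-1)/3$ arcs. Since $4^{0.29}<3/2$, the assertion follows from Lemma 2.3 for all large $j$. □

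## 5. Finding the Arcs to Close

The networks above cannot be repaired. One might hope at least to find a good set $H$ in networks that can be repaired completely. This fails when cycles are allowed.

**Theorem 5.1.** *Unless $\mathrm P=\mathrm{NP}$, there is no polynomial algorithm that, given a network $N$ with integer capacities, possibly with cycles, and with $\mu^*(N)=\nu(N)$, returns a set $H$ with $\mu(N|H)\ge\nu(N)/n^{0.15}$.*

We use the following theorem of Fortune, Hopcroft and Wyllie [3]. Given a digraph $\Gamma$ and distinct nodes $u,u',v,v'$, it is NP-complete to decide whether there are a $u$–$u'$ path and a $v$–$v'$ path with no common node. Placing copies of such an instance where routes cross is a device of Guruswami et al. [5].

Take two copies $\Gamma_1,\Gamma_2$ of $\Gamma$, with all capacities infinite, and join them by an infinite arc $(u_1',u_2)$. Add arcs $(s,u_1)$ and $(u_2',t)$ of capacity $2$. Add arcs $(s,v_i)$ and $(v_i',t)$ of capacity $1$ for $i=1,2$. Call this extended network $Q$.

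In a restriction, call a copy of $\Gamma$ *separated* if it contains a $u$–$u'$ path and a $v$–$v'$ path, but lacks a $u$–$v'$ path or a $v$–$u'$ path. This can be tested in polynomial time. In a separated copy the first two paths have no common node, since such a node would give both of the other connections.

**Lemma 5.2.** *If neither copy is separated in a restriction $Q'$ of $Q$, then $\mu(Q')\le3$.*

*Proof.* In each of the following cases the listed arcs meet every $s$–$t$ path and have total capacity at most $3$. So (2.1) applies with $x=0$.

*Case 1:* $(u_1',u_2)$ is deleted. Take $(v_1',t)$ and $(s,v_2)$.

*Case 2:* $u_1$ does not reach $u_1'$. Take $(v_1',t)$, $(s,v_1)$ and $(s,v_2)$.

*Case 3:* $u_1$ reaches $u_1'$, but $v_1$ does not. As $\Gamma_1$ is not separated, $v_1$ does not reach $v_1'$ either. Take $(s,u_1)$ and $(s,v_2)$.

*Case 4:* $u_2$ does not reach $u_2'$. Take $(s,v_2)$, $(v_1',t)$ and $(v_2',t)$.

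*Case 5:* $u_2$ reaches $u_2'$, but not $v_2'$. As $\Gamma_2$ is not separated, $v_2$ does not reach $v_2'$ either. Take $(u_2',t)$ and $(v_1',t)$.

If none of these cases occurs, both $u_1$ and $v_1$ reach both $u_2'$ and $v_2'$ by infinite arcs. The set

$$K=\{(s,u_1),(s,v_1),(u_2',t),(v_2',t)\}$$

meets every $s$–$t$ path. Let $A\le3$ be the total capacity in $Q'$ of its first two arcs, and $B\le3$ that of its last two. Send $\min\{A,B\}$ units from the first pair to the second. Then (2.1) gives $\mu(Q')\le\max\{A,B\}\le3$. □

*Proof of Theorem 5.1.* Let $\Gamma$ have $g$ arcs. The power $Q^j$ has $n\le(g+2)6^j$ arcs, and $\nu(Q^j)\le4^j$. Since $6^{0.15}<4/3$, we can choose $j=O(\log(g+2))$ with $n^{0.15}<(4/3)^j$. Let $N$ be $Q^j$ with $\infty$ replaced by $4^j+1$. It can be constructed in polynomial time.

Suppose that the two disjoint paths exist, and keep only their arcs in every copy of $\Gamma$. This reduces $Q$ to three internally disjoint $s$–$t$ paths of capacities $2,1,1$. It reduces $N$ to a series-parallel network with maximum flow value $4^j$. A blocking flow of a parallel composition blocks both parts, and one of a series composition blocks at least one part. By induction, $\mu=\nu$ in a series-parallel network. Hence $\mu^*(N)=\nu(N)=4^j$.

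Next let $H$ be any arc set in which no copy of $\Gamma$ is separated. Lemma 5.2 and (2.4) give $\mu(Q^j|H)\le3^j$ by induction on $j$. By Lemma 2.3, also $\mu(N|H)\le3^j$.

Now run the supposed algorithm on $N$ for its polynomial time bound. Answer yes exactly when it returns a set $H$ with a separated copy. A yes answer is correct, since a separated copy contains the two disjoint paths. Conversely, if the paths exist, the algorithm returns $H$ with $\mu(N|H)\ge4^j/n^{0.15}>3^j$, and some copy is separated. This decides an NP-complete problem in polynomial time. □

## 6. Conclusions

Metering all arcs removes the inefficiency of uncontrollable flows completely, and so does closing arcs when all capacities are equal. With two capacity values, closing arcs may gain nothing. The worst ratio $\nu/\mu^*$ is exactly $k$, as a supremum, when paths contain at most $k$ narrow arcs, and it is $L^{1-o(1)}$ at depth $L$.

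Three questions are not settled here. The exponent of the worst ratio as a function of $n$ is only located between $0.29$ and $1/2$. We do not know whether the ratio at depth $L$ is $o(L)$. Finally, the proof of Theorem 5.1 needs cycles, and we have not determined the approximability of Problem $D$ on acyclic networks.
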